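# A Square-Root Barrier to Eigenvector Alignment in Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) is thought to flatten minima because its perturbation aligns with the top Hessian eigenvector. Luo et al. (2024) derive this effect for learning rate $\eta$ and radii as large as $\rho=\eta^{1/3}$, assuming alignment $1-O(\rho)$, and propose Eigen-SAM to improve the alignment. We show that this regime and this assumption are generically incompatible. When $\rho/\eta$ is large, the root-mean-square misalignment of both algorithms is $\Omega(\sqrt\rho)$, even with an exact eigenvector, a perfectly aligned start and exponentially small gradient noise. Near a minimizer we prove that the bound is attained, and we compute its exact constant and the critical ratio $\rho/\eta$. For suitable spectra, Eigen-SAM with strength $\alpha<1/2$ is worse aligned than SAM: its mean-square misalignment is larger by the factor $1+\alpha^2/(1-2\alpha)$.

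## 1 Introduction

Which minimizer an optimizer selects is a central question in the theory of deep learning. SAM (Foret et al., 2021) favors flat minimizers by evaluating the gradient at a perturbed point. If the perturbation is parallel to the top Hessian eigenvector, the third-order term of the update is a gradient step on the top eigenvalue (Bartlett et al., 2023; Wen et al., 2022).

Luo et al. (2024) bring this explanation to the practical regime $\rho\gg\eta$. Their third-order stochastic differential equation allows $\rho=\eta^{1/3}$, and their Corollary 4.1.1 interprets its drift when the alignment is $1-O(\rho)$ or $1-O(\rho^2)$. They observe poor alignment in experiments and introduce Eigen-SAM, which tilts the perturbation toward the eigenvector. This leaves open whether either algorithm can sustain the assumed alignment, even under ideal conditions.

In this paper we show that generically neither can. The obstruction is the third-order term itself. Its component along the top eigenvector pushes the oscillation of SAM off center until a second direction becomes unstable.

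Our contributions are the following:

- We prove an $\Omega(\sqrt\rho)$ lower bound on misalignment for SAM and for Eigen-SAM of any strength $\alpha<1$. It holds for every initialization and for noise levels from $e^{-c/\rho}$ to $1$ (Theorem 4.1).
- We determine the optimal constant near a minimizer for $\alpha<1/2$, together with a sharp transition in $\rho/\eta$ (Theorem 4.2).
- We show that Eigen-SAM can worsen alignment by an arbitrarily large constant factor. An explicit cubic loss exhibits a worsening at the recommended value $\alpha=0.2$ (Section 5).

## 2 Related work

**Alignment in SAM.** Bartlett et al. (2023) prove that SAM on a quadratic converges to a perfectly aligned two-cycle. Our potential in Appendix B adapts theirs. Wen et al. (2022) obtain an angle $O(\rho)$ for general losses when $\rho/\eta$ is small. Long and Bartlett (2024) identify an edge of stability for the top eigenvalue under SAM, whereas our instability occurs in another eigendirection. Duan et al. (2026) propose a further eigenvector-based variant of SAM. We know of no earlier lower bound or exact rate for misalignment when $\rho\gg\eta$.

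**Self-stabilization.** For normalized gradient descent, Arora et al. (2022) find the family of two-cycles used below. Their analysis also involves the stability endpoint of that family and uses tiny noise to leave unstable cycles. The feedback in our setting resembles the self-stabilization of Damian et al. (2022). Our balance of averaged forces is in the spirit of the central flows of Cohen et al. (2025), which Berthier (2026) derives by formal asymptotics. Our escape lemma uses the two-trajectory idea of Jin et al. (2017).

## 3 Preliminaries

### 3.1 Notations

Let $f\in C^4(\mathbb R^d)$. Its Hessian $H(x)$ has eigenvalues $\lambda=\lambda_1\ge\dots\ge\lambda_d$ and a unit top eigenvector $v$. Put
$$\tau=\langle v,\nabla^3f(v,v)\rangle,\qquad B=H/\lambda,\qquad \Pi=I-vv^\top .$$
We call $x$ **regular** if $\lambda>|\lambda_j|$ for all $j\ge2$, $\operatorname{rank}H\ge2$, and $\tau\ne0$. Regular points form an open set. Along a trajectory, the sign of $v$ is chosen continuously. We write $|\cdot|$ for the Euclidean norm and $t_+=\max\{t,0\}$.

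### 3.2 SAM and Eigen-SAM

We use the additive noise model considered by Compagnoni et al. (2023). The mini-batch losses are $f_k(x)=f(x)+\sigma\langle\xi_k,x\rangle$. The $\xi_k$ are i.i.d. and centered, with a fixed bounded density supported in the unit ball. Let
$$u_k=\frac{\nabla f_k(x_k)}{|\nabla f_k(x_k)|},\qquad v_k=v(x_k),\qquad s_k=\operatorname{sign}\langle u_k,v_k\rangle .$$
Eigen-SAM with the exact eigenvector is
$$\epsilon_k=u_k+\alpha s_k\big(v_k-\langle v_k,u_k\rangle u_k\big),\qquad x_{k+1}=x_k-\eta\nabla f_k(x_k+\rho\epsilon_k).\tag{1}$$
SAM is the case $\alpha=0$. We define the relative noise level and the burn-in time by
$$\nu=\frac{\sigma}{\eta\rho},\qquad N_0=\frac1\rho+\frac1\eta\log\Big(1+\frac{|\nabla f(x_0)|}{\rho}\Big).$$

### 3.3 Choice of alignment measure

We evaluate the measure of Luo et al. along the iterates:
$$m_k=1-\operatorname{Align}(\epsilon_k,v_k)=\min_{s=\pm1}\Big|\frac{\epsilon_k}{|\epsilon_k|}-sv_k\Big|,\qquad \mathcal M_N=\frac1N\sum_{k<N}m_k^2 .$$
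Let $\theta_k\in[0,\pi/2]$ be the angle between $u_k$ and $s_kv_k$. Then
$$\langle\epsilon_k,v_k\rangle=s_kh(\theta_k),\qquad h(\theta)=\cos\theta+\alpha\sin^2\theta,\qquad \Pi\epsilon_k=(1-\alpha\cos\theta_k)\Pi u_k .$$
For $\alpha\in[0,1)$ we have $|\epsilon_k|^2=1+\alpha^2\sin^2\theta_k\le2$. Hence
$$m_k\ge\tfrac13(1-\alpha)\theta_k,\qquad m_k=(1-\alpha)\theta_k+O(\theta_k^3).\tag{2}$$

## 4 The third derivative forces misalignment

Section 4.1 explains the mechanism. Section 4.2 states the lower bound, and Section 4.3 gives the exact constant. All three use the quantities
$$r_j=(1-\alpha)\frac{\lambda_j^2}{\lambda^2}\quad(j\ge2),\qquad \gamma=\max_{j\ge2}r_j(1-r_j),\qquad D=\sqrt{1-2\gamma},\qquad P_\pm=\frac{1\pm D}2 .$$

### 4.1 Heuristic derivation

Rescale the gradient as $w_k=\nabla f(x_k)/(\eta\rho\lambda(x_k)^2)$ and put $p_k=\langle w_k,v_k\rangle$. For small angles, Taylor expansion gives
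$$p_{k+1}\approx p_k-s_k\big(1-(\tfrac12-\alpha)\theta_k^2\big)-\eta\lambda p_k-\frac{\rho\tau}{2\lambda}.$$
To leading order, $p_k$ alternates between $P$ and $P-1$ for some $P\in(0,1)$. Over two steps, the $j$-th transverse component is multiplied by
$$\mu_j(P)=1-\frac{r_j(1-r_j)}{P(1-P)} .$$
The aligned oscillation is therefore stable only for $P\in[P_-,P_+]$.

The term $\eta\lambda p_k$ pulls $P$ toward $1/2$, while the cubic term pushes it steadily to one side. When $\rho\gg\eta$, only the term in $\theta_k^2$ can keep $P$ in the stable interval. This suggests $\theta_k^2\asymp\rho$ on average.

### 4.2 Formal lower bound

**Theorem 4.1 (Square-root barrier).** *Let $\alpha\in[0,1)$ and let $K$ be a compact set of regular points. There are $c,C>0$, depending only on $f$, $K$, $\alpha$ and the law of $\xi_0$, with the following property. If*
$$\rho\le c,\qquad \eta\le c\rho,\qquad e^{-c/\rho}\le\sigma\le1,\qquad N\ge CN_0,$$
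*then for every $x_0$,*
$$\Pr\Big(x_0,\dots,x_N\in K\ \text{ and }\ \mathcal M_N<c\min\{1,\rho+\nu^2\}\Big)\le e^{-c/\rho}.$$

The proof is in Appendix A. Take $\rho=\eta^{1/3}$. With overwhelming probability, a trajectory cannot remain in $K$ for $CN_0$ steps while keeping alignment $1-o(\sqrt\rho)$. This rules out both alignment hypotheses of Luo et al. along the iterates.

The required number of steps is $O(1/\eta)$ if $|\nabla f(x_0)|=O(\rho)$, and $O(\eta^{-1}\log(1/\rho))$ in general. Noise of size $\eta\rho$ already forces constant misalignment.

### 4.3 The exact misalignment law

**Assumption 4.1.** The point $x^*$ is regular. It lies on a $C^2$ manifold $\Gamma$ of local minimizers, possibly a single point, on which $\operatorname{rank}H=\operatorname{codim}\Gamma$. At $x^*$, a unique value $r_*$ among the $r_j$ attains $\gamma$. This value may have any multiplicity.

**Theorem 4.2 (Exact law).** *Let $\alpha\in[0,1/2)$ and suppose Assumption 4.1 holds. Let $\rho\to0$ with*
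$$\frac\eta\rho\to\ell\in[0,\infty),\quad \sigma=o(\eta\rho^{3/2}),\quad \rho\log\frac1\sigma\to0,\quad x_0\to x^*,\quad \frac N{N_0}\to\infty,\quad \eta\rho N\to0 .$$
*With all quantities evaluated at $x^*$, define*
$$M_\alpha=\frac{(1-\alpha)^2}{1-2\alpha}\cdot\frac{D}{1-r_*}\cdot\Big(\frac{|\tau|}{\lambda}-\ell\lambda D\Big)_+ .\tag{3}$$

1. *For every such initialization and every $\delta>0$, $\Pr(\mathcal M_N/\rho\ge M_\alpha-\delta)\to1$.*
2. *If $w_0\to\pm Pv(x^*)$ for some $P\in[P_-,P_+]$, then $\mathcal M_N/\rho\to M_\alpha$ and $\max_{k<N}m_k\to0$ in probability.*

The proof is in Appendix B. Thus the exponent $1/2$ is optimal for $\alpha<1/2$. The barrier appears exactly when the limit of $\rho/\eta$ exceeds $D\lambda^2/|\tau|$.

The proof also locates the error: to leading order, it lies in the eigenspace of $r_*$. For SAM, this is the eigenspace whose squared eigenvalue is closest to $\lambda^2/2$. It need not be the second eigenspace.

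**Comparison with Wen et al. (2022).** Their $O(\rho)$ angle bound concerns noiseless SAM with $\rho/\eta$ small. Theorem 4.1 shows that a restriction on $\rho/\eta$ is necessary for any such bound that tolerates exponentially small noise. Part 2 of Theorem 4.2 shows that the angle can nevertheless tend to zero for arbitrarily large $\rho/\eta$.

## 5 Eigen-SAM: explicit alignment can be counterproductive

### 5.1 Comparison with SAM

For a fixed gradient, Eigen-SAM improves alignment (Luo et al., 2024, Proposition D.1). By (2), it multiplies a small squared error by $(1-\alpha)^2$. However, it also multiplies the stabilizing feedback by $1-2\alpha$, and the gradient tilts further to compensate. The second effect can outweigh the first.

**Corollary 5.1.** *Consider the setting of Theorem 4.2.*

1. *If $\ell=0$, then $M_\alpha\ge\big(1+\frac{\alpha^2}{1-2\alpha}\big)|\tau|/\lambda$. In particular, $M_\alpha\to\infty$ as $\alpha\uparrow1/2$.*
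2. *If $H(x^*)$ has the eigenvalues $\lambda/\sqrt2$ and $\lambda/\sqrt{2(1-\alpha)}$, then*
$$M_\alpha=\Big(1+\frac{\alpha^2}{1-2\alpha}\Big)M_0 .$$

*Proof.* For part 1, use $D^2=r_*^2+(1-r_*)^2$ in (3). In part 2, both algorithms have $r_*=1/2$ and $D=1/\sqrt2$. ∎

### 5.2 An explicit example

Consider the local minimizer $0$ of
$$f(x,y,z)=\tfrac12\Big(x^2+\tfrac1{\sqrt2}\,y^2+\sqrt{\tfrac58}\,z^2\Big)+\tfrac16x^3 .$$
Take $\eta=\rho^3$, $N=\lceil1/\eta\rceil$ and $\sigma=\rho^{100}$, and start at the perfectly aligned point $(\eta\rho/2,0,0)$. Theorem 4.2 gives, in probability,
$$\frac{\mathcal M_N}{\rho}\to\sqrt2\quad\text{for SAM},\qquad \frac{\mathcal M_N}{\rho}\to\frac{16}{15}\sqrt2\quad\text{for Eigen-SAM with }\alpha=0.2 .$$
If instead $\sigma=0$, the iterates stay on the first axis and $m_k=0$ whenever it is defined. Some noise is therefore necessary in both theorems.

## 6 Conclusion

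When the radius is much larger than the learning rate, the third derivative along the top eigenvector forces root-mean-square misalignment of order at least $\sqrt\rho$. Near a minimizer, and for $\alpha<1/2$, this order is attained with the constant (3). Eigen-SAM changes that constant, sometimes for the worse, and no strength $\alpha<1$ improves the exponent.

# Appendix

## A Proof of Theorem 4.1

Fix a compact neighborhood $K'$ of $K$ consisting of regular points. On $K'$, the quantities $\lambda$, $\gamma$, $|\tau|$ and the top eigengap are bounded below. The maps $\lambda$ and $v$ are locally Lipschitz with uniform constants.

In the next two lemmas we assume $\eta=O(\rho)$ and $\nu\le\sqrt\rho$. Constants in $O(\cdot)$ do not depend on the small parameters $\kappa$ and $\beta$. We always take $\rho$ sufficiently small after choosing these parameters.

**Lemma A.1 (One step).** *If $x_k\in K'$ and $|w_k|=O(1)$, then $|x_{k+1}-x_k|=O(\eta\rho)$. With coefficients evaluated at $x_k$,*
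$$w_{k+1}=w_k-B^2\epsilon_k+O(\rho),\tag{4}$$
$$p_{k+1}=p_k-s_kh(\theta_k)-\eta\lambda p_k-\frac{\rho\tau}{2\lambda}+O(\rho\theta_k+\rho^{3/2}).\tag{5}$$
*In particular,*
$$p_{k+1}=p_k-s_k+O(\theta_k^2+\rho),\qquad |p_{k+1}|=\big||p_k|-1\big|+O(\theta_k^2+\sqrt\rho).\tag{6}$$

*Proof.* Taylor expansion gives
$$x_{k+1}-x_k=-\eta\Big(\nabla f(x_k)+\sigma\xi_k+\rho H\epsilon_k+\tfrac{\rho^2}2\nabla^3f(\epsilon_k,\epsilon_k)+O(\rho^3)\Big)=O(\eta\rho).$$
The gradient changes by $H(x_{k+1}-x_k)+O(\eta^2\rho^2)$, while $\lambda$ and $v$ change by $O(\eta\rho)$. Therefore
$$w_{k+1}=w_k-B^2\epsilon_k-\eta Hw_k-\frac{\rho}{2\lambda^2}H\nabla^3f(\epsilon_k,\epsilon_k)+O(\rho^2+\eta\nu+\eta\rho).$$
This gives (4). Taking the component along $v_k$ and using $\epsilon_k=s_kv_k+O(\theta_k)$ gives (5). For (6), use $h(\theta)=1+O(\theta^2)$ and $s_k=\operatorname{sign}(p_k+O(\nu))$. ∎

When $\theta_k\le1$, we have $|w_k|=|p_k|/\cos\theta_k+O(\nu)$. By (6), the lemma can therefore be iterated as long as the angles stay small and the iterates stay in $K'$.

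**Lemma A.2 (Escape).** *For every $\kappa\in(0,1)$ and every sufficiently small $\beta>0$, there is $c>0$ such that the following holds for small $\rho$ and $\sigma\ge e^{-c/\rho}$. Put $L=\lceil\beta^3/\rho\rceil$. If*
$$x_t\in K,\qquad |p_t|\le1,\qquad |p_t|(1-|p_t|)\le\gamma(x_t)/2-\kappa,\tag{7}$$
*then*
$$\Pr\Big(\sum_{k=t}^{t+L}\theta_k^2\le\beta^2\ \Big|\ \xi_0,\dots,\xi_{t-1}\Big)\le e^{-c/\rho}.$$

*Proof.* Take $t=0$ and freeze $\lambda,v,B,\Pi,\gamma$ at $x_0$. Put
$$P=|p_0|,\qquad b=P(1-P),\qquad R=(1-\alpha)B\Pi B .$$
Call a run *quiet* if $\sum_{k\le L}\theta_k^2\le\beta^2$.

**Shape of a quiet run.** By induction with Lemma A.1, a quiet run satisfies, for $k\le L$,
$$|x_k-x_0|=O(\eta\rho L)=O(\rho),\qquad |p_k|\le1+O(\beta^2),\qquad p_k=p_0-\sum_{i<k}s_i+O(\beta^2).$$
Let $n_k=P$ for even $k$ and $n_k=1-P$ for odd $k$. The sum of the signs has the parity of $k$. Measuring distances to $2\mathbb Z$ therefore gives $|p_k|=n_k+O(\beta^2)$.

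Consequently $y_k=\nabla f_k(x_k)/(\eta\rho\lambda^2)$ has length $n_k+O(\beta)$ and lies within angle $2\beta$ of $s_kv$.

**Comparing two runs.** Choose a unit eigenvector $e\perp v$ of $H(x_0)$ whose $r_j$ attains $\gamma$. Fix all the noise except the coordinate $\langle\xi_0,e\rangle$. Suppose two values of this coordinate, differing by $\Delta>0$, give quiet runs with the same signs $s_0,\dots,s_L$. Mark the second run by tildes and set $z_k=(x_k-\tilde x_k)/(\eta\rho\lambda)$. Then $z_0=0$ and $|z_k|=O(L)$.

Consider the convex cone of half-angle $2\beta$ around $s_kv$. On it, the perturbation in (1) has derivative $((1-\alpha)\Pi+O(\beta))/|y|$ with respect to $y$. Its derivative with respect to the eigenvector is bounded. Integrating along the segment from $\tilde y_k$ to $y_k$ gives
$$\epsilon_k-\tilde\epsilon_k=t_k\big((1-\alpha)\Pi+O(\beta)\big)(y_k-\tilde y_k)+O(|x_k-\tilde x_k|).$$
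Here $t_k$ is the mean of $1/|y|$ on the segment. Thus $1/t_k=n_k+O(\beta)$, and in particular $t_k\ge1/2$.

At the first step, $y_0-\tilde y_0=\nu\Delta e/\lambda^2$. The noise also contributes $O(\eta\nu\Delta)$ directly to $z_1$. Hence
$$z_1=-\frac{t_0\nu\Delta}{\lambda^2}\big((1-\alpha)Be+O(\beta)\big),\qquad |Be|\ge\sqrt\gamma .\tag{8}$$
For $k\ge1$ we have $y_k-\tilde y_k=(B+O(\rho))z_k$, so
$$z_{k+1}=(I+O(\eta))z_k-(B+O(\rho))(\epsilon_k-\tilde\epsilon_k)=t_k\big(n_kI-R+O(\beta)\big)z_k .$$
Multiplying two consecutive steps yields
$$z_{k+2}=t_kt_{k+1}\big(S+O(\beta)\big)z_k,\qquad S=bI-R(I-R),\qquad t_kt_{k+1}\ge\frac1{b+C\beta}.\tag{9}$$

**Expansion.** The symmetric matrix $S$ has eigenvalue $b-\gamma$ on $e$. By (7), its modulus is at least $b+2\kappa$. Choose an interval $(\omega_1,\omega_2)\subset(b+\kappa,b+2\kappa)$ of length $\kappa/(d+1)$ that contains no eigenvalue modulus of $S$. Let $E$ be the span of the eigenvectors with modulus at least $\omega_2$.

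For small $\beta$, (8) puts $z_1$ in the cone $|z^{E^\perp}|\le|z^E|$, with $|z_1^E|\ge c'\nu\Delta$. For $z$ in this cone, $(S+O(\beta))z$ has $E$-component of length at least $(\omega_2-C\beta)|z^E|$. Its other component has length at most $(\omega_1+C\beta)|z^E|$. Hence, for small $\beta$, (9) preserves the cone and multiplies $|z^E|$ by at least $(b+\kappa)/(b+C\beta)$.

There are two cases.

- If $b\ge\kappa/16$, this factor is at least $1+\kappa$. Also $|p_k|$ stays away from $0$ and $1$, so the signs alternate and only one sign sequence is possible.
- If $b<\kappa/16$, the factor is at least $8$. There are at most $2^{L+1}$ sign sequences.

Since $|z_k|=O(L)$, we obtain $\Delta=O(L\nu^{-1}(1+\kappa)^{-L/2})$ in the first case and $\Delta=O(L\nu^{-1}8^{-L/2})$ in the second. Now sum over sign sequences. In both cases, the values of $\langle\xi_0,e\rangle$ that give a quiet run have Lebesgue measure
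$$O\big(L\nu^{-1}(1+\kappa)^{-L/2}\big).$$
The density of $\xi_0$ is bounded and has bounded support, so Fubini's theorem gives the same bound on the probability. Since $\nu\ge\sigma$, we may take $c=\beta^3\log(1+\kappa)/6$. ∎

**Proof of Theorem 4.1.** By (2), it suffices to bound the probability of the event
$$\mathcal B=\Big\{x_0,\dots,x_N\in K,\quad \frac1N\sum_{k<N}\theta_k^2<c'\min\{1,\rho+\nu^2\}\Big\}$$
for a sufficiently small constant $c'$. Write $g_k=\nabla f(x_k)$.

**Step 1: the gradient is often small.** For $x_k\in K$,
$$g_{k+1}-g_k=-\eta\big(H+O(\eta)\big)\big(|\nabla f_k(x_k)|u_k+\rho H\epsilon_k+O(\rho^2)\big).\tag{10}$$
Fix a small $\bar\theta>0$ and a large $C_1$. Call step $k$ *wide* if $\theta_k>\bar\theta$, and *small* if $|g_k|\le C_1(\sigma+\eta\rho)$. At a step that is neither, (10) reads
$$g_{k+1}=g_k-\eta\big(\lambda|\nabla f_k(x_k)|+\lambda^2\rho\big)\Big(\frac{g_k}{|g_k|}+O(\bar\theta+C_1^{-1}+\rho)\Big).$$
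The scalar prefactor is at most $|g_k|$. Hence $\log(|g_k|+\sigma+\rho)$ decreases by $\Omega(\eta)$ at such a step.

At any step, this logarithm increases by at most $O(\eta)$. Its net decrease is at most $\log(1+|g_0|/\rho)\le\eta N_0$. So for $N\ge CN_0$, at least $c_1N$ steps are wide or small, where $c_1>0$ is a constant. On $\mathcal B$, at most $c'N/\bar\theta^2$ steps are wide. Thus at least $c_1N/2$ steps are small.

**Step 2: the case $\nu\ge\sqrt\rho$.** At a small step, the inequality $\theta_k\le c_2\min\{1,\nu\}$ confines $\Pi\xi_k$ to a ball of radius $2(C_1+1)c_2$ determined by the past. For small $c_2$, this has conditional probability at most $1/2$.

Apply Azuma's inequality to the small steps with $x_k\in K$. Outside an event of probability $e^{-\Omega(N)}$, if there are at least $c_1N/2$ of them, then at least $c_1N/8$ have $\theta_k>c_2\min\{1,\nu\}$. This contradicts $\mathcal B$ for small $c'$. Since $N\ge C/\rho$, the claim follows in this case.

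**Step 3: the case $\nu<\sqrt\rho$.** Take $\kappa=\min_K\gamma/4$, a small $\beta$, and $n=\lceil C_2/\rho\rceil$ with $C_2$ large. Call $t\le N-n$ *exceptional* if step $t$ is small, $x_t,\dots,x_{t+n}\in K$, and $\sum_{t\le k<t+n}\theta_k^2\le\beta^2$.

Suppose $t$ is exceptional. Then $|w_t|=O(1)$. By (6), after $O(1)$ steps we have $|p_k|\le1+O(\beta^2)$ for the rest of the block. By (5), the lifted phase $\Phi_k=p_k+\sum_{t\le i<k}s_i$ satisfies
$$\Phi_{k+1}-\Phi_k=-\frac{\rho\tau(x_k)}{2\lambda(x_k)}+O(\eta+\theta_k^2+\rho^{3/2}).$$
The steps are short and $|\tau|$ is bounded below, so $\tau(x_k)$ keeps its sign. If $\eta/\rho$ is small and $C_2$ is large, $\Phi_k$ moves by more than $1$ between times $t+n/4$ and $t+n/2$.

Its increments are $O(\beta^2)$, so some $p_k$ in this range is within $O(\beta^2)$ of $0$ or $\pm1$. By (6), $|p_{t'}|=O(\beta^2)$ for $t'=k$ or $t'=k+1$. Thus (7) holds at $t'$, and $[t',t'+L]$ lies inside the block. Lemma A.2 and a union bound over $t'$ show that $t$ is exceptional with probability $e^{-\Omega(1/\rho)}$.

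By Markov's inequality, with probability $1-e^{-\Omega(1/\rho)}$ there are at most $c_1N/8$ exceptional times. Take $C$ large enough that $n\le c_1N/4$. On $\mathcal B$, at least $c_1N/8$ blocks then have $\sum\theta_k^2>\beta^2$. Each step belongs to at most $n$ blocks, so
$$\frac1N\sum_{k<N}\theta_k^2\ge\frac{c_1\beta^2}{8n}=\Omega(\rho).$$
This contradicts $\mathcal B$ for small $c'$. ∎

## B Proof of Theorem 4.2

Choose the sign of $v$ so that $\tau(x^*)>0$. Let $K$ be a small closed ball around $x^*$, and put $d_0=\operatorname{rank}H(x^*)$. Unless an argument is shown, $\lambda,\tau,r_j,\gamma,D,P_\pm$ now refer to $x^*$. Sums over $j$ run from $2$ to $d_0$, so $0<r_j<1$. All $o(\cdot)$ terms are uniform over times and noise realizations.

We use one geometric fact. Let $\bar x$ be the point of $\Gamma$ nearest to $x\in K$. The rank condition gives
$$|x-\bar x|=O(|\nabla f(x)|),\qquad \nabla f(x)=H(\bar x)(x-\bar x)+O(|x-\bar x|^2).$$
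Spectral projections onto separated groups of eigenvalues are Lipschitz. So the component of $\nabla f(x)$ outside the top $d_0$ eigendirections of $H(x)$ is $O(|\nabla f(x)|^2)$.

**Lemma B.1 (Localization).** *We have $\max_{k\le N}|x_k-x^*|=o(1)$. Moreover, $|w_k|=O(1)$ for $t_0\le k\le N$, where $t_0=O(N_0)$. One may take $t_0=0$ if $|w_0|\le2$.*

*Proof.* Suppose $x_k\in K$ and $|g_k|\ge C_1\eta\rho$ with $C_1$ large. Then $u_k=g_k/|g_k|+o(1)$. With $H=H(x_k)$, the geometric fact gives $\langle u_k,Hu_k\rangle\ge c$ and
$$\langle u_k,H^2\epsilon_k\rangle=(1-\alpha\cos\theta_k)|Hu_k|^2+\alpha\lambda(x_k)^2\cos\theta_k\ge c .$$
Apply to (10) the inequality $|g+\Delta|\le|g|+\langle g,\Delta\rangle/|g|+|\Delta|^2/(2|g|)$. This gives
$$|g_{k+1}|\le|g_k|-c''\eta(|g_k|+\rho)$$
for a constant $c''>0$. In particular, $|x_{k+1}-x_k|=O(|g_k|-|g_{k+1}|)$.

So $|g_k|$ falls below $C_1\eta\rho$ within $O(N_0)$ steps, during which the iterate moves by $O(|g_0|)=o(1)$. A step from below this level ends at $O(\eta\rho)$, and a step from above it decreases $|g_k|$. The remaining displacement is therefore $O(\eta\rho N)=o(1)$. By induction, the iterates never leave $K$. ∎

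Choose a Lipschitz orthonormal frame $e_2(x),\dots,e_{d_0}(x)$ for the spectral subspace of $\lambda_2(x),\dots,\lambda_{d_0}(x)$, consisting of eigenvectors at $x^*$. Projecting those eigenvectors and applying Gram–Schmidt gives such a frame. At time $k$, write
$$P=p_k,\qquad a_j=\langle w_k,e_j(x_k)\rangle,\qquad A=\sum_ja_j^2 .$$
A superscript $+$ denotes the value at time $k+2$. Let $\mathcal I=[P_-/2,\,1-P_-/2]$ and define
$$q_j(P)=\frac{P-r_j}{1-P},\qquad F(P)=\frac\tau\lambda+\ell\lambda(2P-1),\qquad W_j(P)=\frac{2P^2}{r_j}-P .$$
Note that $q_j(P)q_j(1-P)=\mu_j(P)$. Our potential is
$$X=\frac\gamma2-P(1-P)+(\tfrac12-\alpha)\sum_jW_j(P)\frac{a_j^2}{P^2}.$$
The symbol $\mathcal E$ stands for any term of size $O(A^2)+o(A+\rho)$.

**Lemma B.2 (Two steps).** *If $k\ge t_0$, $P\in\mathcal I$, and $A$ is below a small constant, then*
$$(a_j^+)^2=\mu_j(P)^2a_j^2+\mathcal E,\tag{11}$$
$$P^+-P=(\tfrac12-\alpha)\sum_j\big(1-q_j(P)^2\big)\frac{a_j^2}{P^2}-\rho F(P)+\mathcal E,\tag{12}$$
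$$m_k^2+m_{k+1}^2=(1-\alpha)^2\sum_j\big(1+q_j(P)^2\big)\frac{a_j^2}{P^2}+\mathcal E.\tag{13}$$
*Moreover, for constants $c_0,C_0>0$,*
$$X^+\le X-c_0A+C_0\rho .\tag{14}$$

*Proof.* The part of $w_k$ not described by $P$ and the $a_j$ is $O(\eta\rho)$, and $\nu=o(\sqrt\rho)$. Hence $\theta_k^2=A/P^2+\mathcal E$. By (4) and (6), one step maps
$$a_j\mapsto(1-r_j/P)a_j+O(A^{3/2})+o(\sqrt A+\sqrt\rho),\qquad P\mapsto P-1+O(A+\rho).$$
Thus $s_k=1$, $s_{k+1}=-1$, and $\theta_{k+1}^2=\sum_jq_j(P)^2a_j^2/P^2+\mathcal E$.

Applying the transverse update again, with $1-P$ in place of $P$, gives (11). Applying (5) twice, with $h(\theta)=1-(\frac12-\alpha)\theta^2+O(\theta^4)$, gives (12). Equation (13) follows from (2).

By (11) and (12),
$$X^+-X=(\tfrac12-\alpha)\sum_j\Big[(2P-1)(1-q_j^2)+(\mu_j^2-1)W_j\Big]\frac{a_j^2}{P^2}+O(\rho)+\mathcal E,$$
where all functions are evaluated at $P$. Direct expansion gives the identity
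$$2P-1+q_j(P)^2W_j(1-P)-W_j(P)=-\frac{(1-r_j)^2}{1-P}.$$
Add to it $q_j(P)^2$ times the same identity at $1-P$. The bracket above then equals
$$-(1-r_j)^2\Big(\frac1{1-P}+\frac{q_j(P)^2}P\Big)\le-(1-r_j)^2 .$$
Since $\alpha<1/2$, this proves (14). ∎

Fix a small $\kappa$. Choose $\beta\le\kappa^2$ and $L$ as in Lemma A.2. Let $\mathcal G$ be the event that $\sum_{k=t}^{t+L}\theta_k^2>\beta^2$ at every $t\le N$ satisfying (7). Since $N\le1/\sigma=e^{o(1/\rho)}$, a union bound gives $\Pr(\mathcal G)\to1$.

Call $t\ge t_0$ an *entry time* if $P\in\mathcal I$, $A\le\kappa^2$ and $X\le2\kappa$ at time $t$.

**Lemma B.3 (Confinement).** *On $\mathcal G$, if $t$ is an entry time, then $A=O(\kappa^2)$ and $P(1-P)\ge\gamma/2-5\kappa$ at all times $t+2i\le N$.*

*Proof.* We consider only times of the parity of $t$. Put $V=A+C_3\kappa(X+2\kappa)_+$, where the constant $C_3$ is chosen below, before $\kappa$. We claim that
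$$X\le4\kappa,\qquad V\le(6C_3+2)\kappa^2 .$$
For small $\kappa$, these bounds imply both the conclusion and the hypotheses of Lemma B.2. They hold at $t$. Suppose they first fail at $T$.

**The bound on $X$.** Suppose $X_T>4\kappa$. Let $t'>t$ be the earliest time such that $X>3\kappa$ throughout $[t',T]$. By (14), $X_{t'}\le3\kappa+C_0\rho$ and $T-t'\ge\kappa/(C_0\rho)\ge L+2$.

At $t'$ we have $P(1-P)\le\gamma/2-3\kappa+O(\kappa^2)$, so (7) holds. By the definition of $\mathcal G$, (2) and (13), the next $\lceil(L+1)/2\rceil$ double steps have $\sum A\ge c\beta^2-O(\beta^3)$. By (14), $X$ falls over these steps by at least $c_0c\beta^2-O(\beta^3)>C_0\rho$. It therefore drops below $3\kappa$ by time $T$, a contradiction. Hence $X_T\le4\kappa$.

**The bound on $V$.** Consider the double step from $T-2$. There $\mu_j(P)^2\le1+O(\kappa)$ for all $j$. If $A<\kappa^2$, then $A^+\le2\kappa^2$, and the bound on $V$ holds at $T$.

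If $A\ge\kappa^2$, then $\mathcal E=O(\kappa^2)A$ and $X^+\le X-c_0A/2$. We distinguish two cases.

- Suppose $X\ge-\kappa$. Then $(X+2\kappa)_+$ falls by at least $c_0A/2$. By (11), $A^+-A\le C_4\kappa A$, where $C_4$ is independent of $C_3$ once $\kappa$ is small. Choosing $C_3=2C_4/c_0$ gives $V^+\le V$.
- Suppose $X<-\kappa$. Then $P(1-P)\ge(\gamma+\kappa)/2$, so $\mu_j(P)^2\le1-c\kappa$ for all $j$. Both $A$ and $X$ decrease, and again $V^+\le V$.

Neither bound fails at $T$, which proves the claim. ∎

These statements hold for every fixed small $\kappa$. By a diagonal argument, we may now let $\kappa\to0$ and $\beta\to0$ slowly enough that they remain valid and $\Pr(\mathcal G)\to1$.

**Lemma B.4 (Averaging).** *Take any sequence of outcomes in $\mathcal G$ with entry times $t$ such that $\rho(N-t)\to\infty$. Then*
$$\frac1{\rho(N-t)}\sum_{t\le k<N}m_k^2\to M_\alpha .$$

*Proof.* Sum over the $n=\lfloor(N-t)/2\rfloor$ double steps from $t$. A leftover single step is negligible. By (14), $\sum A=O(\rho n)$. By Lemma B.3, $\max A\to0$. Hence $\sum|\mathcal E|=o(\rho n)$.

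Consider the measures
$$\frac1n\sum\delta_P,\qquad \frac1{\rho n}\sum\frac{a_j^2}{P^2}\,\delta_P$$
on $\mathcal I$. Their masses are bounded, so every subsequence has a further subsequence along which they converge weakly. Call the limits $\pi$ and $\pi_j$. By Lemma B.3, they are supported on $[P_-,P_+]$, and $\pi$ is a probability measure.

Let $\chi$ be smooth. By (11) and (12), the increment of $\chi(P)a_j^2/P^2$ over a double step is $\chi(P)(\mu_j^2-1)a_j^2/P^2+\mathcal E$. Telescoping and dividing by $\rho n$ gives
$$\int\chi\,(\mu_j^2-1)\,d\pi_j=0 .$$
On $[P_-,P_+]$, the equality $\mu_j^2=1$ holds only when $r_j=r_*$ and $P=P_\pm$. So $\pi_j=0$ unless $r_j=r_*$, and $\pi_*=\sum_j\pi_j$ is supported on $\{P_-,P_+\}$.

Write $q(P)=(P-r_*)/(1-P)$. Telescoping a primitive of $\chi$, evaluated at $P$, and using (12) gives the identity of measures
$$(\tfrac12-\alpha)(1-q^2)\,\pi_*=F\,\pi .\tag{15}$$
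Since $P_-<1/2$, we have $q(P_-)^2<1$. Since $q(P_-)q(P_+)=-1$, we have $q(P_+)^2>1$. As $F(P_+)>0$, (15) forces both measures to vanish at $P_+$.

If $F(P_-)\le0$, then (15) gives $\pi_*=0$. If $F(P_-)>0$, then $F>0$ on the whole interval, and (15) forces $\pi=\delta_{P_-}$. In both cases,
$$\pi_*=\frac{F(P_-)_+}{(\frac12-\alpha)(1-q(P_-)^2)}\,\delta_{P_-}.$$
By (13), the normalized average converges to
$$\frac{(1-\alpha)^2}{1-2\alpha}\cdot\frac{1+q(P_-)^2}{1-q(P_-)^2}\cdot F(P_-)_+ .$$
Here $F(P_-)=\tau/\lambda-\ell\lambda D$. Using $r_*(1-r_*)=(1-D^2)/2$, we also have
$$P_+^2+(P_--r_*)^2=D(D+r_*),\qquad P_+^2-(P_--r_*)^2=(1-r_*)(D+r_*).$$
The middle factor is therefore $D/(1-r_*)$. Every subsequential limit equals $M_\alpha$. ∎

**Proof of Theorem 4.2.** Since $\Pr(\mathcal G)\to1$, it suffices to argue along an arbitrary sequence of outcomes in $\mathcal G$.

For part 2, one of the times $0$ and $1$ is an entry time, provided $\kappa\to0$ slowly enough. Lemma B.4 gives the limit of $\mathcal M_N/\rho$. Lemma B.3 and (13) give $\max_km_k\to0$.

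For part 1, let $t_1$ be the first entry time, or $N$ if there is none. Cut $[t_0,t_1)$ into blocks of $2L$ steps. Suppose a full block has $\sum\theta_k^2\le\beta^2$. By (6), some time $t$ among its first $O(1)$ steps has $|p_t|\le1$. On $\mathcal G$, condition (7) must fail at $t$, so
$$|p_t|(1-|p_t|)>\gamma(x_t)/2-\kappa .$$
At $t$ or $t+1$ we then have $P\in\mathcal I$, $A=O(\beta^2)\le\kappa^2$ and $X\le2\kappa$. This is an entry time before $t_1$, a contradiction.

By (2), each full block therefore has
$$\sum m_k^2\ge\frac{\beta^2}{36}\ge2L\rho M_\alpha,$$
where the last inequality uses $L\rho=O(\beta^3)$. Since $t_0+2L=o(N)$,
$$\sum_{k<t_1}m_k^2\ge\rho M_\alpha t_1-o(\rho N).$$
Pass to a subsequence along which $t_1/N$ converges. If the limit is $1$, this bound suffices. Otherwise $\rho(N-t_1)\to\infty$, and by Lemma B.4 the remaining steps contribute $\rho M_\alpha(N-t_1)+o(\rho N)$. In both cases $\liminf\mathcal M_N/\rho\ge M_\alpha$. ∎

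## C Limitations

Our results are for fixed dimension, small $\rho$, additive noise, an exact eigenvector and no momentum. They bound mean-square misalignment and do not say that every step is misaligned. For $\alpha\in[1/2,1)$ we prove only the lower bound, and we do not treat $\alpha\ge1$.

The theorems concern the hypothesis of Corollary 4.1.1 of Luo et al. They do not dispute that conditional statement or the reported gains in test accuracy.
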